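# Which life-cycle consumption and investment profiles are optimal under age-dependent risk preferences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Life-cycle models are calibrated to age profiles of consumption, wealth and stock holdings. In this article we determine which profiles can be matched exactly when the utility function may change freely with age. We assume an unconstrained Black–Scholes market, smooth deterministic income and smooth profiles. Utilities are time-additive, strictly concave and twice differentiable, with risk tolerance at most proportional to the surplus over a floor. If the floors are free, three curves form the median profile of some investor if and only if consumption stays in an explicit corridor, whose width is a derivative of order one half of the stock holdings. If the floors are prescribed, for instance to be zero, one further family of inequalities completes the characterization. Under decreasing absolute risk aversion the profiles give explicit bounds on risk aversion at every age, and hence a nonparametric test that can reject age-independent risk aversion. In contrast, expected profiles with free floors and positive stock holdings are restricted only by the budget identity. A case study applies the results to the calibration of Lichtenstern, Shevchenko and Zagst (2019).

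## 1. Introduction

A life-cycle product is usually described by a few curves, which show how much a typical member consumes, owns and holds in stocks at each age. Empirical work estimates preferences from similar curves, using means (Gourinchas and Parker, 2002) or medians (Cagetti, 2003). When a model does not fit, it is natural to let risk aversion vary with age, as in Steffensen (2011) and Aase (2017).

Lichtenstern, Shevchenko and Zagst (2019), henceforth LSZ, take this route. They solve the consumption-investment problem for age-dependent utilities with hyperbolic absolute risk aversion (HARA) and with floors on consumption and terminal wealth. They then fit the solution by least squares to a consumption hump and the "100 minus age" rule. From the errors of several parametric families they conclude that both age-dependent risk aversion and floors are needed. Such a comparison leaves two questions open. Which curves are optimal for *some* age-dependent preferences? And what do the curves imply about preferences when no functional form is assumed?

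The closest earlier work concerns the inverse Merton problem. Black (1988), He and Huang (1994), Cox and Leland (2000) and Cox, Hobson and Obłój (2014) characterize optimal policies by a partial differential equation. Their test requires consumption and investment at all times and all wealth levels. The identification results of Cao, Wu and Xu (2024) also start from policy functions. Dybvig (1988) and Bernard, Chen and Vanduffel (2015) use the whole distribution of a payoff. Dybvig and Rogers (1997) need only one realization, but assume time-homogeneous utility. An age profile contains a single point of the policy at each age, while the unknown utility is a function of two variables. One therefore has to decide whether data on a curve can be extended to an optimal policy. To our knowledge, no necessary and sufficient condition for this was available.

Under the assumptions of Section 2, our contributions are the following.

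1. With free floors, median profiles are characterized by two explicit inequalities (Theorem 2). They imply a lower bound on the stock holdings of the young that no age-dependent utility in our class can violate (Corollary 3).
2. We give the exact characterization for prescribed floors (Theorem 4). It shows that smooth median profiles never establish that a floor is positive.
3. Without a shape restriction, these profiles say nothing about risk aversion at median consumption. Under decreasing absolute risk aversion, with free floors, we determine all smooth risk aversion curves that are compatible with them (Theorem 6). This yields a test for age dependence (Corollary 7).
4. With free floors, expected profiles can always be matched with a constant HARA exponent, provided that they satisfy the budget identity. With prescribed floors, at most one HARA specification matches them (Theorem 8).

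The method is balayage, the sweeping of a measure onto a set (Doob, 1984). Optimal stock holdings form a positive supersolution of a heat equation, and we sweep its source onto the median market scenario from above and from below. The two swept measures can be computed from the profiles. The appearance of a half derivative in the boundary flux of the heat equation is classical (Cannon, 1984). Most of the work lies in the converse, which is to build a strictly concave utility that has exactly the given profiles and floors.

Section 2 describes the model and Section 3 states the solution. Section 4 contains the case study and Section 5 concludes. All proofs are in Appendix A.

## 2. The financial market model and the inverse problem

We use the market of LSZ on a finite horizon $[0,T]$. The interest rate $r\ge0$, the drift vector $\mu$ and the invertible volatility matrix $\sigma$ are constant, and $W$ is the driving Brownian motion. Let
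$$\gamma=\|\sigma^{-1}(\mu-r\mathbf 1)\|>0,\qquad \kappa=r+\tfrac12\gamma^2,\qquad B=\gamma^{-1}\big(\sigma^{-1}(\mu-r\mathbf 1)\big)^{\top}W .$$
Then $B$ is a scalar Brownian motion, and the pricing kernel is $\tilde Z(t)=e^{-\kappa t-\gamma B(t)}$. The income rate $y$ is deterministic and smooth. Throughout, *smooth* means $C^\infty$ up to the endpoints, and $C$ denotes a finite constant.

An *investor* has a continuous consumption floor $\bar c(t)$ and a terminal floor $F$. Her utilities are $U_1(t,c)$ for $c>\bar c(t)$ and $U_2(v)$ for $v>F$. The utilities and their first two derivatives in $c$ or $v$ are jointly continuous, with $U_i'>0>U_i''$. The risk tolerances $\mathcal T_i=-U_i'/U_i''$ satisfy
$$\mathcal T_1(t,c)\le C\,(c-\bar c(t)),\qquad \mathcal T_2(v)\le C\,(v-F).\tag{1}$$
Her initial wealth $v_0$ exceeds $F(0)$, where
$$F(t)=e^{-r(T-t)}F+\int_t^Te^{-r(s-t)}\big(\bar c(s)-y(s)\big)\,ds .$$
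She maximizes $\mathbb E[\int_0^TU_1(t,c(t))\,dt+U_2(V(T))]$ subject to the budget constraint
$$\mathbb E\Big[\int_0^T\tilde Z(t)\big(c(t)-y(t)\big)\,dt+\tilde Z(T)V(T)\Big]\le v_0 .$$
Floors are called *free* if they may be chosen at will, with either sign.

The HARA investors of LSZ are the special case
$$U_1'(t,c)=a(t)\,(c-\bar c(t))^{b(t)-1},\qquad U_2'(v)=\hat a\,(v-F)^{\hat b-1},\tag{2}$$
with $a,\hat a>0$, $b,\hat b<1$, and $a,b$ continuous. Discount factors and normalizing constants are absorbed into $a$ and $\hat a$.

A *plan* with floors $(\bar c,F)$ is a pair of functions $f(t,x)$ and $h(x)$, $x\in\mathbb R$, such that $f,f_x,h,h'$ are continuous,
$$0<f_x\le C(f-\bar c),\qquad 0<h'\le C(h-F),\tag{3}$$
and the ranges of $f(t,\cdot)$ and $h$ are $(\bar c(t),\infty)$ and $(F,\infty)$. The following lemma is the martingale method together with its known converse (Karatzas and Shreve, 1998; Bernard, Chen and Vanduffel, 2015).

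**Lemma 1.** *The optimal consumption and terminal wealth of an investor are $f(t,B(t))$ and $h(B(T))$ for a unique plan with the same floors, and $f_x=\gamma\,\mathcal T_1(t,f)$, $h'=\gamma\,\mathcal T_2(h)$. Every plan is optimal for some investor.*

Optimal wealth is $V(t,B(t))$, where the *wealth function* $V$ is the solution with at most exponential growth of
$$LV=y-f,\qquad V(T,\cdot)=h,\qquad L=\partial_t+\tfrac12\partial_{xx}-\gamma\partial_x-r .\tag{4}$$
With $R=V_x$, the amounts held in the risky assets are $(\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1)R/\gamma$. The investor's *median profile* is
$$c(t)=f(t,0),\qquad v(t)=V(t,0),\qquad \xi(t)=R(t,0).$$
Since $f$ and $V$ increase in $x$, the numbers $c(t)$ and $v(t)$ are the medians of consumption and wealth at time $t$. The number $\xi(t)$ measures the stock holdings at median wealth. With one stock, $\xi=\sigma\pi v$, where $\pi(t)$ is the equity share at median wealth, that is, the glide path.

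A *target* is a triple $(c,v,\xi)$ of smooth functions on $[0,T]$ with $\xi>0$. The inverse problem is to decide which targets are median profiles.

## 3. Solution: Balayage technique

### 3.1 The problem with free floors

For a smooth function $\xi$ and $t<T$, define
$$D\xi(t)=\sqrt{\frac2\pi}\left[\frac{e^{-\kappa(T-t)}\,\xi(T)}{\sqrt{T-t}}+\int_t^T\frac{e^{-\kappa(s-t)}\big(\kappa\xi(s)-\xi'(s)\big)}{\sqrt{s-t}}\,ds\right].\tag{5}$$
This is the Riemann–Liouville square root of the operator $2(\kappa-\partial_t)$. The wealth and stock curves of a target determine the two curves
$$c^\pm=y+rv+\tfrac12\gamma\xi-v'\pm\tfrac12D\xi .\tag{6}$$

**Theorem 2.** *A target is the median profile of some investor, with free floors, if and only if*
$$c^-(t)<c(t)<c^+(t)\qquad\text{for all }t\in[0,T).\tag{7}$$

The edges of the corridor have a financial interpretation, which the proofs do not use. Suppose that an agent consumes $c^+(t)$ whenever the market is above its median and $c^-(t)$ whenever it is below, and ends with the sure wealth $v(T)$. Along the median scenario she has wealth $v$ and stock holdings $\xi$. Median consumption must lie between her two consumption levels.

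A sum of plans is again a plan. Hence (7) also applies to the per capita profiles of a finite cohort with heterogeneous preferences.

A corridor of positive width limits how quickly stock holdings can grow with age.

**Corollary 3.** *For every investor and $0\le t<u<T$,*
$$\xi(t)\ \ge\ \frac2\pi\arccos\sqrt{\frac{u-t}{T-t}}\;\cdot\min_{u\le s\le T}e^{-\kappa(s-t)}\xi(s).$$

### 3.2 The problem with prescribed floors

The investor in Theorem 2 may need a negative consumption floor. We now prescribe the floors.

Let $\mathcal C_0$ be the space of continuous functions $\psi$ on $[0,T]$ with $\psi(0)=0$, extended by zero to negative times. Let $\varsigma_z$ be the time at which a Brownian motion with drift $\gamma$, started at $0$, first reaches $z\ge0$. Put
$$K_z\psi(s)=\mathbb E\big[e^{-r\varsigma_z}\psi(s-\varsigma_z)\big],\qquad K_\infty\psi=0,\qquad M\psi(s)=\max_{0\le z\le\infty}K_z\psi(s).$$
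The function $(s,z)\mapsto K_z\psi(s)$ is continuous on $[0,T]\times[0,\infty]$, and $M\psi\ge\max(\psi,0)$.

**Theorem 4.** *Let $\bar c$ be smooth and let $F\in\mathbb R$. A target is the median profile of an investor with floors $(\bar c,F)$ if and only if (7) holds, $c>\bar c$ on $[0,T]$, $v(T)>F$, and there is $\vartheta\in(0,1)$ such that*
$$\int_0^T(c-c^-)\,\psi\,dt\ \le\ \vartheta\left[\int_0^T(c-\bar c)\,M\psi\,dt+\big(v(T)-F\big)M\psi(T)\right]\quad\text{for all }\psi\in\mathcal C_0 .\tag{8}$$

The stock holdings commit the investor to cuts of size $c-c^-$ in bad markets. She may postpone a cut to a later age and a worse market state. Condition (8) says that the available surplus over the floors can absorb these cuts.

**Remark 5.** Since $M\psi\ge0$, lowering the floors preserves all the conditions. A target that is attained with positive floors is therefore also attained exactly with zero floors.

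### 3.3 Recovering risk aversion

For an investor, let
$$\tau(t)=f_x(t,0)=\gamma\,\mathcal T_1(t,c(t)),$$
so that $\gamma/\tau(t)$ is her absolute risk aversion at median consumption. We call her a *DARA investor* (decreasing absolute risk aversion) if $\partial_c\mathcal T_1$ and $\mathcal T_2'$ exist and are jointly continuous, positive and bounded. All investors in (2) are of this type. For a target, define
$$\eta=2\,(y+rv+\gamma\xi-c-v'),\qquad \tau^\pm=r\xi+\tfrac12\gamma\eta-\xi'\pm\tfrac12D\eta .\tag{9}$$

**Theorem 6.** *Fix a target.*

*(a) Suppose that it is the median profile of an investor with smooth floors. Then every smooth positive function is the function $\tau$ of some investor with the same median profile and the same floors.*

*(b) Every DARA investor with this median profile satisfies $\tau^-<\tau<\tau^+$ on $[0,T)$.*

*(c) A smooth function $\tau$ belongs to some DARA investor with this median profile, with free floors, if and only if $\eta>0$ and the target $(\tau,\xi,\eta)$ satisfies the conditions of Theorem 4 for zero income and zero floors.*

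*(d) If a smooth $\tau_0$ has the property in (c), then so does every smooth $\tau$ with $\tau_0\le\tau<\tau^+$ on $[0,T)$. In that case the upper bound in (b) is sharp at every $t<T$.*

Risk aversion is *age-independent* if $U_1(t,c)=a(t)u(c)$ for some functions $a$ and $u$. No condition is placed on $U_2$ beyond those already made.

**Corollary 7.** *Suppose that a target satisfies $c(t_1)\le c(t_2)$ and $\tau^-(t_1)\ge\tau^+(t_2)$ for some $t_1,t_2<T$. Then it is not the median profile of any DARA investor with age-independent risk aversion. Moreover, let $c$ be any smooth positive curve that takes some value twice on $[0,T)$. Then some investor of the form (2) has median consumption $c$ and a median profile that satisfies these inequalities.*

A consumption hump is thus useful for identification, because it allows risk aversion to be compared at two ages and the same level of consumption.

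### 3.4 Expected profiles

The *expected profile* of an investor consists of the expectations of $f(t,B(t))$, $V(t,B(t))$ and $R(t,B(t))$. LSZ calibrate this profile: their fitted equity share is $\xi/(\sigma v)$. Taking expectations in the wealth equation gives
$$v'=rv+\gamma\xi+y-c .\tag{10}$$

**Theorem 8.** *Let a target satisfy (10).*

*(a) For every sufficiently large $\theta$, it is the expected profile of an investor of the form (2) with $b\equiv\hat b=1-1/\theta$ and floors*
$$\bar c=c-\gamma\xi-\frac{r\xi-\xi'}{\gamma\theta},\qquad F=v(T)-\frac{\xi(T)}{\gamma\theta}.$$
*If $c>\gamma\xi$ and $v(T)>0$, these floors are positive for large $\theta$.*

*(b) Prescribe floors such that $m=c-\bar c>0$ and $\hat m=v(T)-F>0$. An investor of the form (2) with these floors and with exponents $b=1-1/\theta$, $\hat b=1-1/\hat\theta$ can match the target in expectation if and only if, for all $t$,*
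$$\xi(t)=\int_t^T\gamma\theta(s)m(s)\,e^{-(r+\gamma^2\theta(s))(s-t)}ds+\gamma\hat\theta\hat m\,e^{-(r+\gamma^2\hat\theta)(T-t)} .\tag{11}$$
*This equation has at most one solution $(\theta,\hat\theta)$ with $\theta$ continuous. The weights $(a,\hat a)$ are then unique up to a common factor.*

## 4. Analysis of life-cycle targets: A case study

LSZ consider one stock with $r=0.5\%$, $\mu=5\%$ and $\sigma=20\%$. The investor is 25 years old and $T=40$. Hence $\gamma=0.225$, $\kappa=0.0303125$ and $e^{-\kappa T}>0.297$. All amounts are in EUR. Their inputs are
$$y(t)\approx25{,}930\,e^{0.0207t},\qquad \bar c(t)\approx14{,}737\,e^{0.0193t},\qquad F=435{,}125,\qquad v_0=250{,}000,$$
and their target curves are $\pi(t)=(75-t)/100$ and $c(t)=37{,}732-25(t-26)^2$.

### 4.1 Median profiles that no preferences explain

Take $t=0$ and $u=20$ in Corollary 3. Stock holdings at age 25 must exceed one seventh of the smallest stock holdings along the median scenario between ages 45 and 65. A profile that violates this bound cannot be repaired by any age dependence of risk aversion, impatience or floors in our class.

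The corollary also gives a minimum initial wealth for the glide path $\pi$. On $[35,40]$ we have $y-\bar c<27{,}500$. With the floors of LSZ, it follows that
$$v(s)>F(s)\ge e^{-0.025}F-5\cdot27{,}500>286{,}000\qquad\text{for }s\in[35,40].$$
With $u=35$, Corollary 3 gives
$$0.75\,v_0\ge0.23\cdot0.297\cdot0.35\cdot286{,}000 ,$$
and so $v_0>9{,}000$. An investor with these floors who starts with less cannot have "100 minus age" as her median glide path, whatever her utilities and her consumption curve.

### 4.2 An exact fit in expectation with a constant exponent

Now read the targets as expectations, with $v_0=250{,}000$, $\xi=\sigma\pi v$ and $v$ given by (10). We check the condition $c>\gamma\xi=0.045\,\pi v$ of Theorem 8(a).

The function $y-c$ is convex, with minimum about $408$ near $t=12$. It is therefore positive. Its integral is below $36{,}000$ on $[0,7]$ and below $275{,}000$ on $[0,40]$. With $\Gamma(t)=0.03875t-0.000225t^2$, equation (10) gives
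$$0<v(t)\le e^{\Gamma(t)}\Big(v_0+\int_0^t(y-c)\,ds\Big).$$
The log-concave function $\pi e^\Gamma$ has maximum about $1.181$ near $t=33$, so it stays below $1.2$. Thus $\gamma\xi<15{,}500<20{,}832\le c$ on $[0,7]$, and $\gamma\xi<28{,}350<28{,}707\le c$ on $[7,40]$.

Both target curves are therefore matched without error by an investor with positive floors and a constant exponent close to one. Her floors differ from those of LSZ, and her weight $a(t)$ is not restricted to be exponential. The evidence of LSZ for an age-dependent exponent thus relies on their fixed floors and parametric weights. It does not follow from the two curves alone.

## 5. Conclusion

In the unconstrained Black–Scholes model with deterministic income, we have characterized the smooth median profiles generated by the age-dependent preferences of Section 2, for free and for prescribed floors. These profiles are restricted even though a separate utility function may be chosen at each age. Under decreasing absolute risk aversion they also bound risk aversion, and they can prove that it depends on age.

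We have not treated borrowing constraints, uninsurable income, or expected profiles under prescribed floors outside the HARA family. We also do not claim that the lower bound $\tau^-$ is sharp.

## References

Aase, K. K. (2017). The investment horizon problem: a possible resolution. *Stochastics* 89, 115–141.

Bernard, C., Chen, J. S., Vanduffel, S. (2015). Rationalizing investors' choices. *Journal of Mathematical Economics* 59. arXiv:1302.4679.

Black, F. (1988). Individual investment and consumption under uncertainty. In D. Luskin (ed.), *Portfolio Insurance*. Wiley. Manuscript of 1968.

Cagetti, M. (2003). Wealth accumulation over the life cycle and precautionary savings. *Journal of Business and Economic Statistics* 21.

Cannon, J. R. (1984). *The One-Dimensional Heat Equation*. Addison-Wesley.

Cao, H., Wu, Z., Xu, R. (2024). Inference of utilities and time preference in sequential decision-making. arXiv:2405.15975.

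Cox, A. M. G., Hobson, D., Obłój, J. (2014). Utility theory front to back: inferring utility from agents' choices. *International Journal of Theoretical and Applied Finance* 17. arXiv:1101.3572.

Cox, J. C., Leland, H. E. (2000). On dynamic investment strategies. *Journal of Economic Dynamics and Control* 24.

Doob, J. L. (1984). *Classical Potential Theory and Its Probabilistic Counterpart*. Springer.

Dybvig, P. H. (1988). Distributional analysis of portfolio choice. *Journal of Business* 61.

Dybvig, P. H., Rogers, L. C. G. (1997). Recovery of preferences from observed wealth in a single realization. *Review of Financial Studies* 10.

Gourinchas, P.-O., Parker, J. A. (2002). Consumption over the life cycle. *Econometrica* 70.

He, H., Huang, C.-F. (1994). Consumption-portfolio policies: an inverse optimal problem. *Journal of Economic Theory* 62.

Karatzas, I., Shreve, S. E. (1998). *Methods of Mathematical Finance*. Springer.

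Lichtenstern, A., Shevchenko, P. V., Zagst, R. (2019). Optimal life-cycle consumption and investment decisions under age-dependent risk preferences. arXiv:1908.09976.

Steffensen, M. (2011). Optimal consumption and investment under time-varying relative risk aversion. *Journal of Economic Dynamics and Control* 35, 659–667.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

## Appendix A. Proofs

### A.1 The problem with free floors

**Proof of Lemma 1.** By (1), each marginal utility decreases from $\infty$ to $0$. For $\lambda>0$, define $f$ and $h$ by
$$U_1'(t,f(t,x))=\lambda e^{-\kappa t-\gamma x},\qquad U_2'(h(x))=\lambda e^{-\kappa T-\gamma x}.\tag{A.1}$$
Differentiation gives $f_x=\gamma\mathcal T_1(t,f)$ and $h'=\gamma\mathcal T_2(h)$, so $(f,h)$ is a plan. By (3),
$$e^{-C|x|}\le\frac{f(t,x)-\bar c(t)}{f(t,0)-\bar c(t)}\le e^{C|x|},\tag{A.2}$$
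and the same holds for $h-F$. The plan and its utilities therefore grow at most exponentially, and all expectations are finite.

Changing $\lambda$ translates the plan in $x$. Its cost net of income varies continuously and strictly monotonically over $(F(0),\infty)$, so exactly one $\lambda$ exhausts the budget. The inequality $U(c)\le U(c^*)+U'(c^*)(c-c^*)$, which is strict for $c\ne c^*$, gives optimality and uniqueness.

Conversely, given a plan, (A.1) with $\lambda=1$ defines marginal utilities with the required properties. Take $v_0=V(0,0)$. ∎

We next introduce the kernels. Let $p(u,z)=(2\pi u)^{-1/2}e^{-z^2/(2u)}$, and put
$$G(u,z)=e^{-ru}p(u,z+\gamma u)=e^{-\kappa u-\gamma z}p(u,z),\qquad g_z(u)=\frac{|z|}{u}\,G(u,z).$$
The function $|z|\,p(u,z)/u$ is the density of the first passage time of Brownian motion to $z$. The strong Markov property and direct differentiation give, for $z\neq0$,
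$$G(u,z)=\int_0^uG(u-w,0)\,g_z(w)\,dw,\qquad -\partial_zG=\gamma G+\operatorname{sign}(z)\,g_z .\tag{A.3}$$
For $z>0$ we have $K_z\psi(s)=\int_0^s\psi(s-u)\,g_{-z}(u)\,du$ and $g_z=e^{-2\gamma z}g_{-z}$.

For an integrable function $\phi$ that vanishes beyond a finite horizon, put
$$J\phi(t)=\int_0^\infty G(u,0)\,\phi(t+u)\,du .$$
Since $\int_0^uG(w,0)G(u-w,0)\,dw=\frac12e^{-\kappa u}$, we have $J^2\phi(t)=\frac12\int_t^\infty e^{-\kappa(s-t)}\phi(s)\,ds$. Hence $J$ is injective. Formula (5) says that $D\xi$ is $2J$ applied to the measure $(\kappa\xi-\xi')\,ds+\xi(T)\delta_T$ on $[0,T]$. Therefore
$$J(D\xi)=\xi\quad\text{on }[0,T).\tag{A.4}$$

For any smooth pair $(\xi,\eta)$, write
$$\Lambda_\pm=\tfrac12\big(D\xi\pm(\eta-\gamma\xi)\big).\tag{A.5}$$
For a target, with $\eta$ as in (9), this gives $\Lambda_+=c^+-c$ and $\Lambda_-=c-c^-$.

**Proof of Theorem 2, necessity.** Let the target be the median profile of the plan $(f,h)$. Since $f$ is locally Lipschitz in $x$, uniformly in $t$, equation (4) holds classically for $t<T$. Evaluating it at $x=0$ gives $R_x(t,0)=\eta(t)$.

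Differentiating the Feynman–Kac formula for $V$ gives
$$R(t,x)=\int_{\{s>t\}}G(s-t,z-x)\,\nu(ds,dz),\qquad \nu=f_x(s,z)\,ds\,dz+\delta_T(ds)\,h'(z)\,dz .$$
Define the swept densities
$$\Lambda^\nu_\pm(t)=\int_{\{s>t,\ \pm z>0\}}g_z(s-t)\,\nu(ds,dz).$$
They are strictly positive and continuous on $[0,T)$, and they are $O((T-t)^{-1/2})$. This follows from dominated convergence and the bound $\int g_z(u)e^{C|z|}dz=O(u^{-1/2})$ for $u\le T$. By (A.3) and Fubini's theorem,
$$R(\cdot,0)=J(\Lambda_+^\nu+\Lambda_-^\nu),\qquad R_x(\cdot,0)-\gamma R(\cdot,0)=\Lambda_+^\nu-\Lambda_-^\nu .\tag{A.6}$$
By (A.4) and injectivity, $\Lambda_+^\nu+\Lambda_-^\nu=D\xi$. Hence $\Lambda_\pm=\Lambda_\pm^\nu>0$, which is (7). ∎

For sufficiency, call a smooth function $R$ on $[0,T]\times\mathbb R$ *regular* if it has two properties:

- $R$ and each of its derivatives are bounded in absolute value by a multiple of $e^x$;
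- $-LR\ge\delta e^x$ and $R(T,x)\ge\delta e^x$ for some $\delta>0$.

We also write
$$\ell_R(t)=\int_{-\infty}^0(-LR)(t,x)\,dx,\qquad \hat\ell_R=\int_{-\infty}^0R(T,x)\,dx .$$

**Lemma 9.** *Fix a target, and let $R$ be regular with $R(\cdot,0)=\xi$ and $R_x(\cdot,0)=\eta$. Put*
$$V(t,x)=v(t)+\int_0^xR(t,z)\,dz,\qquad f=y-LV,\qquad h=V(T,\cdot).$$
*Then $(f,h)$ is a plan whose median profile is the target. Its floors are $c-\ell_R$ and $v(T)-\hat\ell_R$.*

**Proof.** The definition of $\eta$ gives $f(t,0)=c(t)$. The derivatives $f_x=-LR$ and $h'=R(T,\cdot)$ lie between two positive multiples of $e^x$. This gives the stated floors, condition (3) and divergence at $+\infty$. Finally, $V$ solves (4) and grows at most exponentially, so it is the wealth function. ∎

The next lemma reverses the sweeping approximately. We say that a finite positive measure $\mathfrak n$ on $[0,T]\times[0,\infty)$ *represents* $\Lambda_-$ if
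$$\int_0^T\Lambda_-\psi\,dt=\int K_z\psi(s)\,\mathfrak n(ds,dz)\qquad\text{for all }\psi\in\mathcal C_0 .$$
If $\Lambda_-\ge0$, the measure $\Lambda_-(s)\,ds\,\delta_0(dz)$ always does so.

**Lemma 10.** *Let $(\xi,\eta)$ be smooth with $\Lambda_\pm\ge0$, and let $\mathfrak n$ represent $\Lambda_-$. Then there are smooth functions $R_n\ge0$ on $[0,T]\times\mathbb R$ with $-LR_n\ge0$, each of which is $O(e^x)$ together with all its derivatives, such that*
$$R_n(\cdot,0)\to\xi,\qquad \partial_xR_n(\cdot,0)\to\eta\qquad\text{in }C^1[0,T].$$
*Suppose in addition that the time marginal of $\mathfrak n$ is at most $\vartheta\,(m(s)\,ds+\hat m\,\delta_T)$, with $m$ continuous. Then the $R_n$ can be chosen so that $\ell_{R_n}\le\vartheta m+o(1)$ uniformly and $\hat\ell_{R_n}\le\vartheta\hat m+o(1)$.*

**Proof.** *Step 1: moving the terminal singularity beyond $T$.* Let $\varrho>1$ and $S=\varrho T$. Define
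$$\Lambda_\pm^\varrho(t)=\varrho^{-1}e^{\kappa(t-t/\varrho)}\Lambda_\pm(t/\varrho)\quad\text{for }0\le t<S,$$
and set $\Lambda_\pm^\varrho=0$ afterwards. Let $\mathfrak n_-$ be the image of the measure
$$e^{\kappa(\varrho-1)s-\gamma(\sqrt\varrho-1)z}\,\mathfrak n(ds,dz)$$
under the map $(s,z)\mapsto(\varrho s,\sqrt\varrho z)$. The weight is at most $e^{\kappa(S-T)}$. Brownian scaling gives, for $z>0$,
$$\varrho^{-1}e^{\kappa(t-t/\varrho)}\,g_{-z}(s-t/\varrho)=e^{\kappa(\varrho-1)s-\gamma(\sqrt\varrho-1)z}\,g_{-\sqrt\varrho z}(\varrho s-t).$$
For $z=0$ the corresponding identity is a change of variables. Thus $\mathfrak n_-$ represents $\Lambda_-^\varrho$ on the horizon $S$. Put $\mathfrak n_+=\Lambda_+^\varrho(s)\,ds\,\delta_0(dz)$.

By (A.4) and (A.5), for $t<S$,
$$\begin{aligned}J(\Lambda_+^\varrho+\Lambda_-^\varrho)(t)&=\varrho^{-1/2}e^{\kappa(t-t/\varrho)}\,\xi(t/\varrho),\\ (\Lambda_+^\varrho-\Lambda_-^\varrho)(t)&=\varrho^{-1}e^{\kappa(t-t/\varrho)}\,(\eta-\gamma\xi)(t/\varrho).\end{aligned}\tag{A.7}$$
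These functions are smooth on $[0,S)$. As $\varrho\downarrow1$, they converge to $\xi$ and $\eta-\gamma\xi$ in $C^1[0,T]$.

*Step 2: smoothing.* Let $\omega_\varepsilon$ be a smooth probability density with compact support in $(0,\varepsilon)$. For $\varepsilon<S-T$, $j\in\mathbb N$ and $x\ge0$, define
$$\varphi(t,\pm x)=\int_{\{z\le j\}}\omega_\varepsilon(s-t)\,\omega_{1/j}(x-z)\,\mathfrak n_\pm(ds,dz).$$
The function $\varphi$ is nonnegative, smooth and compactly supported. It vanishes near $x=0$ and for $t\ge S$. Let
$$R(t,x)=\int_0^S\!\!\int_{\mathbb R}G(u,z)\,\varphi(t+u,x+z)\,dz\,du .$$
Then $R\ge0$ and $-LR=\varphi$ for $t\ge0$. Derivatives can be placed on $\varphi$, so $R$ and all its derivatives are $O(e^x)$.

The identities (A.6) hold for $\nu=\varphi\,ds\,dz$. For $t\ge0$, put $\psi_t=\omega_\varepsilon(\cdot-t)$. This function vanishes on $(-\infty,0]$, and
$$\Lambda_-^\nu(t)=\int_{\{z\le j\}}\int\omega_{1/j}(w)\,K_{z+w}\psi_t(s)\,dw\;\mathfrak n_-(ds,dz).$$
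The same formula holds for $\Lambda_+^\nu$, with $\mathfrak n_+$ and an extra factor $e^{-2\gamma w}$. By dominated convergence, as $j\to\infty$,
$$\Lambda^\nu_\pm(t)\to\int\omega_\varepsilon(u)\,\Lambda^\varrho_\pm(t+u)\,du .$$
Every $t$-derivative is bounded uniformly in $j$, so the convergence holds in $C^1[0,S]$.

The operator $J$ commutes with forward translations. By (A.6), the functions $R(\cdot,0)$ and $R_x(\cdot,0)-\gamma R(\cdot,0)$ therefore converge in $C^1[0,T]$ to the $\omega_\varepsilon$-averages of the two functions in (A.7). Now choose $\varrho$ close to $1$, then $\varepsilon$ small, and then $j$ large. This gives the sequence $R_n$.

*Step 3: the mass bounds.* Let $t\le T$. A possible atom of $\mathfrak n_-$ at time $S$ does not contribute to $\varphi(t,\cdot)$, because $t+\varepsilon<S$. Hence
$$\ell_R(t)\le e^{\kappa(S-T)}\,\vartheta\int\omega_\varepsilon(s-t)\,\varrho^{-1}m(s/\varrho)\,ds .$$
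The right side tends to $\vartheta m(t)$ uniformly as $\varrho\downarrow1$. Since $\int G(u,z)\,dz\le1$, we also have
$$\hat\ell_R\le(\mathfrak n_++\mathfrak n_-)(\{s>T\})\le e^{\kappa(S-T)}\Big(\vartheta\hat m+\int_{T/\varrho}^T(\vartheta m+\Lambda_+)\,ds\Big).$$
The right side tends to $\vartheta\hat m$, because $\Lambda_+$ is integrable. ∎

**Proof of Theorem 2, sufficiency.** Assume (7). The functions $\sqrt{T-t}\,\Lambda_\pm(t)$ extend continuously to $[0,T]$, with the value $\xi(T)/\sqrt{2\pi}>0$ at $T$. They are therefore bounded below by a positive constant.

The function $E(t,x)=e^{x+T-t}$ is regular, because $-LE=(\frac12+\gamma+r)E$. Formula (A.5) is linear in $(\xi,\eta)$, and it yields functions of order $(T-t)^{-1/2}$ for any smooth pair. Hence, for small $\delta>0$, the pair
$$\big(\xi-\delta E(\cdot,0),\ \eta-\delta E_x(\cdot,0)\big)$$
still has nonnegative $\Lambda_\pm$. Let $R_n$ be the functions that Lemma 10 gives for this pair.

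Fix a smooth, compactly supported function $\chi$ that equals $1$ near $0$. Set
$$R=R_n+\delta E+\chi(x)\big(\alpha_n(t)+\beta_n(t)\,x\big),\tag{A.8}$$
where the smooth functions $\alpha_n,\beta_n$ are determined by $R(\cdot,0)=\xi$ and $R_x(\cdot,0)=\eta$. They tend to $0$ in $C^1[0,T]$. So the last term in (A.8) and its image under $L$ tend to $0$ uniformly, and both have fixed compact support. For large $n$ they are dominated by the contributions of $\frac12\delta E$, and $R$ is regular. Lemmas 9 and 1 complete the proof. ∎

**Proof of Corollary 3.** Identity (A.6) needs no smoothness of the profile. It shows that $\tilde\xi(s)=e^{-\kappa s}\xi(s)$ is, on $[0,T)$, a nonnegative mixture of the functions $s\mapsto(w-s)^{-1/2}\mathbf 1_{\{s<w\}}$ with $w\le T$. Put
$$q(s)=\frac{\sqrt{u-t}}{\pi\,(s-t)\sqrt{s-u}}\qquad\text{for }s>u .$$
For $w>u$ we have $\int_u^wq(s)(w-s)^{-1/2}ds=(w-t)^{-1/2}$. The terms with $w\le u$ vanish on $(u,T)$ and are nonnegative at $t$. Hence $\tilde\xi(t)\ge\int_u^Tq\,\tilde\xi\,ds$. Finally, $\int_u^Tq\,ds=\frac2\pi\arccos\sqrt{(u-t)/(T-t)}$. ∎

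### A.2 The problem with prescribed floors

**Proof of Theorem 4.** Put $m=c-\bar c$, $\hat m=v(T)-F$ and $\mathfrak m=m(s)\,ds+\hat m\,\delta_T$. Condition (8) reads $\int\Lambda_-\psi\,dt\le\vartheta\int M\psi\,d\mathfrak m$.

*Necessity.* Clearly $m>0$ and $\hat m>0$, and (7) follows from Theorem 2. Let $\mathfrak n$ be the reflection of the part of $\nu$ on $\{z<0\}$. It represents $\Lambda_-^\nu=\Lambda_-$, and its time marginal is $\mathfrak m$. By (A.2), the part of $\mathfrak n$ on $\{z>A\}$ has time marginal at least $e^{-CA}\mathfrak m$.

For $z>A$ we have $K_z\psi(s)\le\epsilon_A\int\psi^+dt$, where
$$\epsilon_A=\sup_{z\ge A,\ u\le T}g_{-z}(u)=O\big(e^{-A^2/(4T)}\big).$$
Also $\int\psi^+dt\le(\min m)^{-1}\int M\psi\,d\mathfrak m$. Splitting the integral at $z=A$ gives
$$\int\Lambda_-\psi\,dt\le\Big(1-e^{-CA}+\epsilon_A\,\frac{\mathfrak m([0,T])}{\min m}\Big)\int M\psi\,d\mathfrak m .$$
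For large $A$ the factor is less than $1$.

*Sufficiency, Step 1: a representing measure.* We use the separation argument familiar from Strassen (1965). The positive measures on $[0,T]\times[0,\infty]$ with time marginal $\vartheta\mathfrak m$ form a convex, weak\* compact set. Each of them defines a functional $\psi\mapsto\int K_z\psi(s)\,d\mathfrak n$ on $\mathcal C_0$. These functionals again form a convex, weak\* compact set.

The support function of that set is $\vartheta\int M\psi\,d\mathfrak m$. Indeed, by uniform continuity, a nearly maximizing $z$ can be chosen piecewise constant in $s$. By (8) and the Hahn–Banach theorem, the set contains the functional $\psi\mapsto\int\Lambda_-\psi\,dt$. Discarding the mass at $z=\infty$, we obtain a measure that represents $\Lambda_-$ and has time marginal at most $\vartheta\mathfrak m$.

*Step 2: an exact fit with higher floors.* Let $R_n$ be the functions that Lemma 10 gives for this measure. Let $R^*$ be the regular function constructed for the target in the proof of Theorem 2. Choose $\delta\in(0,1)$ so small that
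$$\vartheta m+\delta\,\ell_{R^*}<m\ \text{ on }[0,T],\qquad \vartheta\hat m+\delta\,\hat\ell_{R^*}<\hat m .$$
As in (A.8), put
$$R=(1-\delta)R_n+\delta R^*+\chi(x)(\alpha_n+\beta_nx),$$
with $\alpha_n,\beta_n$ determined by $R(\cdot,0)=\xi$ and $R_x(\cdot,0)=\eta$. Again $\alpha_n,\beta_n\to0$ in $C^1[0,T]$. For large $n$, the function $R$ is regular, and
$$k=m-\ell_R>0,\qquad \hat k=\hat m-\hat\ell_R>0 .$$
Lemma 9 gives a plan $(f,h)$, with wealth function $V$, that matches the target. Its floors are $\bar c+k$ and $F+\hat k$, and $k$ is smooth.

*Step 3: lowering the floors.* Let $\Psi_A(x)=(1+e^{x+A})^{-1}$. Let $N$ be the bounded solution of
$$LN=k(t)\Psi_A(x),\qquad N(T,\cdot)=-\hat k\,\Psi_A .$$
The function $\Psi_A$ and each of its derivatives are $O(e^{-x-A})$. By the Feynman–Kac formula, $N$ and each of its derivatives are therefore $O(e^{-A})$ on $[0,T]\times[-2,-1]$. For fixed $A$, the function $N_x$ and its derivatives are also $O(e^x)$.

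Take a smooth function $\chi_-$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Replace $V$ by $V+\chi_-N$. This has the following effects.

- For $x\ge-1$, nothing changes.
- For $x\le-2$, the increasing functions $-k\Psi_A$ and $-\hat k\Psi_A$ are added to $f$ and $h$.
- For $-2\le x\le-1$, the derivatives $f_x$ and $h'$ change by $O(e^{-A})$, so they stay positive for large $A$.

Thus the new $V_x$ is regular, and the median profile is unchanged. Since $\Psi_A(-\infty)=1$, the new floors are exactly $\bar c$ and $F$. ∎

### A.3 Recovering risk aversion

**Proof of Theorem 6.** (a) By the proof of Theorem 4, the target and the floors are attained by a plan whose $R=V_x$ is regular. Put $\tau_0=f_x(\cdot,0)$, and let $\tau>0$ be smooth. Take a smooth function $\omega:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\omega(0)=1$. Define $\Omega$ by
$$\Omega'''(x)=\omega(x/\delta),\qquad \Omega(0)=\Omega'(0)=\Omega''(0)=0 .$$
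On the support of $\chi$, the functions $\Omega,\Omega',\Omega''$ are $O(\delta)$.

Add $2(\tau_0-\tau)(t)\,\chi(x)\Omega(x)$ to $V$. This leaves $V,V_x,V_{xx}$ unchanged at $x=0$, and it leaves $V$ unchanged for large $|x|$. So the profile and the floors are preserved. The new $f_x$ equals $\tau$ at $x=0$, and uniformly it equals
$$f_x+(\tau-\tau_0)\,\omega(x/\delta)+O(\delta).$$
Since $f_x=\tau_0+O(\delta)$ for $|x|\le\delta$, this is positive for small $\delta$. The derivative $h'$ changes by $O(\delta)$ on a fixed compact set. Hence Lemma 9 applies.

(b) For a DARA investor, $f_{xx}=\gamma\,\partial_c\mathcal T_1(t,f)\,f_x$, so $0<f_{xx}\le Cf_x$. By (3), $f_x(t,-\infty)=0$. The same holds for $h$. Thus $(f_x,h')$ has all the properties of a plan with zero floors, except possibly divergence at $+\infty$. Its wealth function for zero income is $R$, and its median profile is $(\tau,\xi,\eta)$. In particular $\eta=R_x(\cdot,0)>0$ on $[0,T]$.

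The necessity proofs of Theorems 2 and 4 use neither divergence at $+\infty$ nor more than continuity of the consumption curve. They therefore apply to $(f_x,h')$. Condition (7) becomes $\tau^-<\tau<\tau^+$.

(c) Necessity follows from the argument in (b). Conversely, apply the construction of Theorem 4 to the target $(\tau,\xi,\eta)$, with zero income and zero floors. It gives a plan $(\tilde f,\tilde h)$ with a wealth function $R$ such that $R_x$ is regular and
$$R(\cdot,0)=\xi,\qquad R_x(\cdot,0)=\eta,\qquad \tilde f(\cdot,0)=\tau .$$
Since the floors are zero, $\tilde f$, $\tilde h$ and $R$ vanish at $x=-\infty$. Integrating from $-\infty$ shows that $R$ is itself regular.

Lemma 9 now gives a plan for the original target with $f_x=\tilde f$ and $h'=\tilde h$. Its investor satisfies $\partial_c\mathcal T_1(t,f)=\tilde f_x/(\gamma\tilde f)$ and $\mathcal T_2'(h)=\tilde h'/(\gamma\tilde h)$. Both functions are continuous, positive and bounded.

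(d) Let $\Delta=\tau-\tau_0\ge0$. The corridor condition for $\tau$ is immediate. Passing from $\tau_0$ to $\tau$ adds $\int\Delta\psi\,dt\le\int\Delta\,M\psi\,dt$ to the left side of (8). So (8) holds for $\tau$ with
$$\vartheta'=\max_{[0,T]}\frac{\vartheta\tau_0+\Delta}{\tau_0+\Delta}\in[\vartheta,1).$$
For sharpness at a given $t<T$, take $\Delta$ to be a narrow smooth bump around $t$. ∎

**Proof of Corollary 7.** If $U_1=a(t)u(c)$ and the investor is DARA, then $\tau(t)$ is a fixed increasing function of $c(t)$. Hence $\tau(t_1)\le\tau(t_2)$. But Theorem 6(b) gives $\tau(t_1)>\tau^-(t_1)\ge\tau^+(t_2)>\tau(t_2)$, a contradiction.

For the second claim, let $c(t_1)=c(t_2)$ with $t_1\ne t_2$. Choose a smooth function $\theta>0$ with $\theta(t_1)>\theta(t_2)$. The plan
$$f(t,x)=c(t)\,e^{\varepsilon\theta(t)x},\qquad h(x)=e^{\varepsilon x}$$
belongs to an investor of the form (2), and its median profile is smooth. It has $\tau=\varepsilon\theta c$, while $\eta=V_{xx}(\cdot,0)$ is $O(\varepsilon^2)$ in $C^1[0,T]$. Therefore $\tau^+-\tau^-=D\eta=O(\varepsilon^2)$ at $t_1$ and $t_2$. By Theorem 6(b), $\tau^\pm(t_i)=\varepsilon\theta(t_i)c(t_i)+O(\varepsilon^2)$. Thus $\tau^-(t_1)>\tau^+(t_2)$ for small $\varepsilon$. ∎

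### A.4 Expected profiles

**Proof of Theorem 8.** By (A.1), the plans of the investors in (2) are exactly
$$f(t,x)=\bar c(t)+m(t)\,e^{\gamma\theta(t)x-\frac12\gamma^2\theta(t)^2t},\qquad h(x)=F+\hat m\,e^{\gamma\hat\theta x-\frac12\gamma^2\hat\theta^2T}.$$
Here $\theta=1/(1-b)$, $\hat\theta=1/(1-\hat b)$, $m$ is any positive continuous function, and $\hat m>0$. The plan determines $(a,\hat a)$ up to a common factor.

Expected consumption is $\bar c+m$, and expected terminal wealth is $F+\hat m$. The time-$t$ price of the surplus consumed at time $s$ has expectation $m(s)e^{-(r+\gamma^2\theta(s))(s-t)}$. Differentiation in $x$ multiplies this price by $\gamma\theta(s)$. The terminal surplus is treated in the same way. Hence $\mathbb E[R(t,B(t))]$ is the right side of (11). Once consumption, stock holdings and terminal wealth match the target in expectation, (10) shows that expected wealth matches it at all times. This proves the equivalence in (b).

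For constant $\theta=\hat\theta$, equation (11) is equivalent to
$$\xi'=(r+\gamma^2\theta)\,\xi-\gamma\theta m,\qquad \xi(T)=\gamma\theta\hat m .$$
So $m=\gamma\xi+(r\xi-\xi')/(\gamma\theta)$, which is positive for large $\theta$. This proves (a).

It remains to prove uniqueness in (b). Setting $t=T$ in (11) gives $\hat\theta=\xi(T)/(\gamma\hat m)$. Put $H(\theta,u)=\gamma\theta\,(r+\gamma^2\theta)\,e^{-(r+\gamma^2\theta)u}$. Differentiating (11) gives
$$\gamma\,m(t)\,\theta(t)=-\xi'(t)+\int_t^TH(\theta(s),s-t)\,m(s)\,ds+H(\hat\theta,T-t)\,\hat m .$$
The function $H$ is Lipschitz in $\theta$ on bounded sets, and $\min m>0$. Two continuous solutions therefore satisfy $|\theta_1-\theta_2|(t)\le C\int_t^T|\theta_1-\theta_2|\,ds$. By Gronwall's lemma they coincide. ∎
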